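# Nearly Instance-Optimal Work-Stealing for Regular Divide-and-Conquer

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the parallel cache complexity of randomized work-stealing (RWS) grow with the span. Gu, Napier and Sun removed the span from the leading term for ten algorithms. This paper asks whether one scheduler can come close to the best possible schedule for every algorithm.

Our main result is a positive answer for regular divide-and-conquer, which covers recursions with a fixed, data-independent call structure. We add one rule to RWS: nothing may be stolen from inside a call until the call has used up a budget. The budget depends only on the call stack and one delay parameter $\theta$. With work $W$, span $D$ and $P$ processors, the running time is $W/P+\theta+O(D)$ with high probability. The cost is within an $O(\log n)$ factor of that of *every* offline schedule that finishes in time $\theta/\mathrm{polylog}(n)$. This holds simultaneously for migrations and for cache misses at all cache sizes, where a cache is counted as empty after each migration. For eight classic algorithms, the bound on steals becomes independent of $n$. For two-way divide-and-conquer edit distance on large inputs, the best cache overhead compatible with linear speedup is $P^{2.27\ldots}n/B$ up to powers of $\log P$, where $B$ is the block size.

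Our second result shows that regularity cannot be dropped. With data-dependent recursion, every online scheduler loses a polynomial factor in time or a factor $P^{1-\varepsilon}$ in migrations, even at logarithmic recursion depth.

## 1 Introduction

Much of the code for multicore machines is written with nested fork-join parallelism and run by the **randomized work-stealing (RWS)** scheduler [7]. The programmer exposes far more parallelism than the machine needs, and the scheduler decides which of it to use. For running time this costs little, since $W/P+O(D)$ is within a constant factor of every schedule. We know of no comparable guarantee for cache misses. A steal moves work away from its cached data, and the standard analyses [1, 9, 13] charge for $O(PD)$ steals.

Gu, Napier and Sun [14] showed that, for ten algorithms with polynomial span, the span can be kept out of the leading term of the cache overhead. Their bounds retain an additive $PD$, and their method leaves edit distance open. Some dependence on the span is unavoidable for RWS itself. Kleene's algorithm and edit distance each contain $\Omega(n)$ forks at which all other processors are idle. On a lock-step machine, each of these forks is stolen with constant probability, even when $P=2$.

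The general question is therefore: *can a scheduler that knows neither the algorithm nor the cache make only the steals that are really needed?* We show that it can for regular divide-and-conquer, and that it cannot in general.

Our scheduler, **patient RWS**, gives each call a budget of instructions that it must execute sequentially before anything inside it may be stolen. Parallel branches inherit their parent's share of the total budget $\theta$. Sequential phases divide the share by Laplace's rule of succession, applied to the call stack. The key fact is that if a call outlasts its budget, then every sufficiently fast schedule must split at least half of the calls of the same type. We can therefore compare the scheduler with the optimum without knowing what the optimum is.

This paper makes three contributions.

1. We prove that patient RWS adds only $\theta$ to the usual time bound on any computation (Theorem 3.2). On regular computations of height $h$, its cold-start cost is within $O(h)$ of every schedule with makespan $\theta/h^{O(1)}$ (Theorem 4.2). Under a uniform parallelism condition, it is within $h^{O(1)}$ of every schedule with makespan $\theta$.
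2. We derive the bounds in Table 1. For edit distance with $n\ge BP^4$, we prove a lower bound that matches up to powers of $\log P$. It applies to every linear-speedup schedule of that algorithm, even if caches keep their contents (Theorem 4.5).
3. We prove that no online scheduler has a guarantee like Theorem 4.2 on irregular computations (Theorem 4.7).

| Algorithm | Previous overhead (RWS) | New overhead (patient RWS) |
|---|---|---|
| Kleene's APSP, Gaussian elimination | $P^{1/3}\frac{n^2}{B}\log^{2/3}n+Pn$ | $P^{1/3}\frac{n^2}{B}+P$ |
| Triangular solver | $P^{1/3}\frac{n^2}{B}\log^{5/3}n+Pn$ | $P^{1/3}\frac{n^2}{B}+P$ |
| Cholesky, LU | $P^{1/3}\frac{n^2}{B}\log^{5/3}n+Pn\log n$ | $P^{1/3}\frac{n^2}{B}+P$ |
| Parenthesis | $P^{1/3}\frac{n^2}{B}\log^{5/3}n+Pn^\kappa$ | $P^{1/3}\frac{n^2}{B}+P^{1.42}$ |
| LWS | $P^{1/2}\frac{n}{B}\log^2n+Pn$ | $P^{1/2}\frac{n}{B}+P$ |
| RNA | $P^{1/2}\frac{n^2}{B}\log^2n+Pn^\kappa$ | $P^{1/2}\frac{n^2}{B}+P$ |
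| Edit distance, $n\ge BP^4$ | $P^{1/2}\frac{n^{1+\kappa/2}}{B}+Pn^\kappa$ | $P^{\gamma}\frac{n}{B}$ |

**Table 1. Cache misses beyond a constant times the sequential bound.** Here $\theta=W/P$, $\kappa=\log_23$ and $\gamma\approx2.271$. Previous bounds are from [14], and from [9, 13] for edit distance. In the first six rows, the last term also bounds the number of successful steals. The new bounds hide powers of $\log P$. These have larger exponents than the displayed powers of $\log n$, so in those six rows the first term improves only when $n$ is much larger than $P$.

## 2 Preliminaries

### 2.1 Nested Parallelism

A computation is an ordered binary tree. A leaf is a *strand*, a nonempty sequence of instructions. A *series* node runs its left child and then its right child. A *parallel* node runs a fork instruction, then both children in parallel, then a join instruction. The root has depth 0.

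Every internal node has a **site**, the place in the program text that creates it. The site determines whether the node is series or parallel.

Reading the tree from left to right gives the *sequential order* of the instructions. A *segment* is an interval of this order. We identify each node with the segment formed by its instructions.

### 2.2 Work, Span and Schedules

The work $w(u)$ is the number of instructions in node $u$, and $W$ is the work of the root. A *path* is obtained by keeping both children of each series node and one child of each parallel node. It *meets* the nodes that are kept. If a path meets two disjoint nodes, one must finish before the other starts. The span $D$ is the largest number of instructions on a path. A path meets at most $D$ internal nodes, and there are at most $2^D$ paths.

A *schedule* executes every instruction once, in one time step on one processor, and respects the dependences. Its length is its *makespan*. Schedules may be computed offline and need not resemble work-stealing.

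### 2.3 The RWS Scheduler

There are $P\ge2$ processors, each with a deque. At the fork of $u$, a processor pushes the right child onto the bottom of its deque and starts the left child. We call the pushed item the *entry* of $u$. If the entry is still there when the left child finishes, the processor pops and runs it. The processor that finishes the later child executes the join and continues.

An idle processor repeatedly picks a uniformly random other processor and tries to steal its top entry. The entries in a deque always belong to ancestors of the owner's current instruction, with the shallowest on top.

We allow asynchrony. An adversary that sees the past interleaves instructions and atomic steal attempts. We require only that at most $P$ attempts occur while a processor holds any one unexecuted instruction. This follows from the progress assumption in [14]. A *lock-step* machine is the special case where, in each step, every busy processor executes an instruction and then every other processor makes an attempt. Running times refer to this case.

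### 2.4 Cache Complexity

Each processor has a private ideal cache of $M$ words with block size $B$. We write $Q_1$ and $Q_P$ for the sequential and total parallel numbers of misses. As in [13, 14], caches do not interfere with one another, and we charge neither false sharing nor failed steal attempts.

An execution cuts the sequential order into **runs**. A run is a maximal segment that one processor executes consecutively. Each successful steal starts a new run, and by a *migration* we mean the start of a run.

A **segment cost** is a nonnegative function $f$ on segments such that

- $f(I)\le f(J)$ whenever $I\subseteq J$, and
- $f(I\cup J)\le f(I)+f(J)$ whenever $I$ and $J$ are adjacent.

The cost $f(\sigma)$ of an execution $\sigma$ is the sum of $f$ over its runs. Three examples matter here.

- $f=1$ counts the runs.
- The *cold-start cost* $f_{\rm cold}(I)$ counts the misses of $I$ from an empty cache. This is the accounting of Frigo and Strumpen [13].
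- The *warm-up cost* $f_{\rm warm}(I)$ is the minimum of $M/B$ and the number of distinct blocks in $I$.

When addresses do not depend on the schedule,
$$Q_P\le f_{\rm cold}(\sigma)\le Q_1+f_{\rm warm}(\sigma).$$
For the second inequality, each run can imitate the sequential replacement policy, loading the initially resident blocks on first use.

Throughout, $\tilde O$ hides constant powers of $\log P$.

## 3 Patient Work-Stealing

For a node $u$ and a site $s$, consider the proper ancestors of $u$ with site $s$. Let $\ell_s(u)$ of them contain $u$ in their left child and $r_s(u)$ in their right child. Put $n_s=\ell_s+r_s$.

Every node gets a *share* $y(u)$. The root has share 1, and the children of a parallel node inherit its share. The children of a series node $u$ with site $s$ get
$$y(u)\,\frac{\ell_s(u)+1}{n_s(u)+2}\qquad\text{and}\qquad y(u)\,\frac{r_s(u)+1}{n_s(u)+2}.$$
Multiplying these factors from the root down gives
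$$y(u)=\prod_{s\text{ series}}\frac{1}{(n_s+1)\binom{n_s}{\ell_s}}.\tag{1}$$
Given $\theta>0$, the **budget** of an internal node $u$ of depth $d$ is
$$b(u)=\frac{\theta\,y(u)}{(d+1)(d+2)}.$$
The node is **ripe** once at least $b(u)$ of its instructions have been executed.

> **Patient RWS.** Run RWS, except that an attempt to steal the entry of $u$ fails unless $u$ and all its ancestors are ripe.

The rule is local. An unripe node is executed by a single processor, so an entry only needs to record the value of its owner's instruction counter at which it becomes available. When work changes hands at a steal or a join, all enclosing nodes are already ripe. For a fixed program the bookkeeping is constant per node, and we do not count it.

We first show that the budgets are small enough to preserve the running time.

**Lemma 3.1.** *The budgets of the nodes met by any path sum to at most $\theta$.*

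*Proof.* A path passes from a parallel node to one child with the same share. It passes from a series node to two children whose shares add up to the parent's. By induction, the shares that it meets at any one depth sum to at most 1. Finally, $\sum_{d\ge0}\frac1{(d+1)(d+2)}=1$. ∎

The next proof adapts the union bound over paths used in [14].

**Theorem 3.2.** *On any computation, with probability at least $1-\delta$, patient RWS makes at most $P\theta+O(P(D+\log\frac1\delta))$ steal attempts. On a lock-step machine it then finishes in time $W/P+\theta+O(D+\log\frac1\delta)$.*

*The same holds for arbitrary positive budgets, with $\theta$ replaced by the largest sum of $\min\{w(u),b(u)\}$ over the internal nodes of a path.*

*Proof.* We define moments $t_0(u)\le t_2(u)$ for all nodes. For the root, $t_0$ is the start of the execution. For an internal node $u$, let $t_1(u)$ be the first moment from $t_0(u)$ on at which $u$ is ripe or finished.

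- For a leaf, $t_2(u)$ is the first moment from $t_0(u)$ on at which $u$ is finished.
- For a series node with children $v,v'$, set $t_0(v)=t_1(u)$, $t_0(v')=t_2(v)$ and $t_2(u)=t_2(v')$.
- For a parallel node, $t_0(v)=t_0(v')$ is the first moment from $t_1(u)$ on at which the entry of $u$ has left its deque. Then $t_2(u)$ is the first moment from $\max\{t_2(v),t_2(v')\}$ on at which $u$ is finished.

By induction, three facts hold at $t_0(u)$. Some processor has reached $u$. Every proper ancestor of $u$ is ripe or finished. No proper ancestor has an entry in a deque.

At every parallel node, follow the child with the later $t_2$. This gives a path, and it partitions the whole execution into intervals of three kinds.

(a) An interval for a leaf or a join. One processor is busy on it throughout. These intervals cover at most $D$ instructions of the path.

(b) An interval $[t_0(u),t_1(u)]$. Nothing inside $u$ has been stolen, so one processor is busy on $u$ throughout. It executes at most $\min\{w(u),b(u)\}+1$ instructions.

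(c) An interval from $t_1(u)$ until the entry of the parallel node $u$ leaves its deque.

By Lemma 3.1 and the asynchrony assumption, kinds (a) and (b) contain at most $P(\theta+2D)$ attempts.

During an interval of kind (c), the entry is on top of its deque, and $u$ and all its ancestors are ripe. Each attempt therefore ends the interval with conditional probability at least $1/P$.

Now fix any path. It has at most $D$ intervals of kind (c). They are disjoint in time, and the past determines whether an attempt falls in one of them. So the probability that they contain more than $k$ attempts is at most
$$\Pr[\mathrm{Bin}(k,1/P)\le D]\le 2^D\,\mathbb E\big[2^{-\mathrm{Bin}(k,1/P)}\big]\le 2^De^{-k/(2P)}.$$
Take $k=\lceil 2P(D\ln4+\ln\frac1\delta)\rceil$ and apply a union bound over the at most $2^D$ paths.

In lock-step, each processor executes an instruction or makes an attempt in every step, which gives the time bound. ∎

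Since $D=\Omega(\log W)$, the time is $W/P+\theta+O(D)$ with high probability in $W$.

## 4 Analysis of the Parallel Cache Complexity

We now show that the budgets are large enough to prevent unnecessary steals. Section 4.1 reviews earlier work. Sections 4.2 and 4.3 state and prove the main theorem, and Sections 4.4 and 4.5 apply it. Section 4.6 treats irregular computations.

### 4.1 Related Work

Acar, Blelloch and Blumofe [1] proved $Q_P\le Q_1+O(PDM/B)$ for RWS. Frigo and Strumpen [13] improved this by bounding the cost of a run in terms of its length. Cole and Ramachandran charged the overhead to recursive calls, first for work-stealing [9] and then for general schedulers [10]. Those results bound the misses caused by a given number of steals. Gu, Napier and Sun [14] instead solved the algorithm's recurrence.

Span terms can also be avoided by supplying more information. Space-bounded schedulers [5] use cache sizes and a space annotation on each task. Tang and Gao [19] design processor-aware partitions for individual algorithms, and Prasanna and Musicus [17] allocate processors optimally on a known series-parallel graph with power-law speedups. For one known algorithm, a tailored partition can be better than ours by logarithmic factors. Our aim is a single rule that is nearly optimal for all regular algorithms.

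Limiting or delaying the use of parallelism is the idea behind oracle scheduling [2], heartbeat scheduling [3] and automatic parallelism management [20]. Their guarantees amortize task creation against work while preserving the span up to a factor. Ours compares communication with that of the best schedule.

Our tools are classical. Laplace's rule as a universal code and the method of types are standard in information theory [11]. Lemma 4.3 uses the last-exit argument of van Aardenne-Ehrenfest and de Bruijn [4]. Its division of entropy into series and parallel parts follows the idea of entropy splitting for perfect graphs [12].

Hiding a critical task among decoys is a familiar device in online scheduling [16, 18]. The lower bound closest to ours is by Kuszmaul and Westover [15], for choosing between serial and parallel implementations of dependent tasks. Theorem 4.7 concerns migrations and needs only logarithmic height.

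### 4.2 Our Approach

Label a step from an internal node to an internal child by the triple (parent's site, left or right, child's site). The *address* of an internal node is the sequence of labels leading to it. A sequence of labels is a *walk* if it starts at the root's site and each label starts where the previous one ends. Two nodes have the same **type** if their addresses are rearrangements of each other.

**Definition 4.1.** A computation is **$(m,c)$-regular** if

1. it has at most $m$ sites,
2. every walk that rearranges an address is itself an address, and
3. nodes of the same type have the same work up to a factor $c$.

A segment cost is **$c$-uniform** if its values on nodes of the same type differ by at most a factor $c$.

This covers the usual form of divide-and-conquer. Take finitely many mutually recursive procedures with a size argument. Below a common threshold, each runs a strand of length $\Theta(1)$. Otherwise it runs a fixed series-parallel expression of such strands and calls, and each call multiplies the size by its own fixed factor of at most 1. As usual, sizes are assumed to divide evenly.

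In such a program each label determines a size factor. A rearranged walk ends at the same site with the same size, and it never passes through a smaller size. Hence the computation is regular with constant $m$ and $c$, and its height is $O(\log n)$. Branches may be unequal, and the span may be large. The cache costs of Section 2.4 are uniform whenever equal-sized calls of a procedure have the same access pattern.

For the second part of the main theorem we need one more notion. A computation is **uniformly parallel**, with constants $A\ge1$ and $\rho<1$, if the following holds for every node $u$, every $k$ and every path: the internal nodes $k$ levels below $u$ that the path meets have total work at most $A\rho^kw(u)$.

**Theorem 4.2 (Main Theorem).** *Let $\sigma$ be any schedule of an $(m,c)$-regular computation, on any number of processors, with makespan $T$. Let $h\ge1$ be such that every internal node of depth at least $h$ lies within one run of $\sigma$. (The height of the tree always qualifies.) Then every execution $\tau$ of patient RWS satisfies the following, for all $c$-uniform segment costs $f$ at once.*

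*(a) If $\theta\ge2c(h+2)^{2m+2}\,T$, then $f(\tau)\le16ch\cdot f(\sigma)$.*

*(b) If the computation is uniformly parallel and $\theta\ge T$, then $f(\tau)\le(h+1)^{O(1)}f(\sigma)$. The exponent depends only on $m,c,A,\rho$.*

These bounds hold for all random choices and all timings. In part (b), suppose that $\theta=T$ and $\sigma$ uses at most $P$ processors. Then $T\ge\max\{W/P,D\}$, so patient RWS takes time $O(T)$ with high probability. It matches every such schedule within a constant factor in time and a factor polynomial in $h$ in cost.

### 4.3 Proof of the Main Theorem

The first lemma says that a node has a small share only if many nodes of its type lie in series. Moreover, these series can be chosen to cover the type evenly.

**Lemma 4.3.** *In an $(m,c)$-regular computation, let $u$ be an internal node of depth $d$, and let $X$ be the set of nodes of its type. There is a random path that meets every node of $X$ with the same probability $q$, where*
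$$q\,|X|\,y(u)\ge(d+1)^{-2m}.$$

*Proof.* The counts $\ell_s,r_s,n_s$ are the same for all nodes of $X$. At each parallel node with site $s$, go left with probability $\ell_s/n_s$, independently. If $n_s=0$, choose arbitrarily. Every node of $X$ is then met with probability
$$q=\prod_{s\text{ parallel},\,n_s>0}\Big(\frac{\ell_s}{n_s}\Big)^{\ell_s}\Big(\frac{r_s}{n_s}\Big)^{r_s}\ \ge\prod_{s\text{ parallel}}\frac1{(n_s+1)\binom{n_s}{\ell_s}}.\tag{2}$$
The inequality holds because $\ell_s$ is a most likely one of the $n_s+1$ values of $\mathrm{Bin}(n_s,\ell_s/n_s)$.

Next we bound $|X|$. For each site $s$, list in order the $n_s$ labels in the address of $u$ that start at $s$. Keep the last label of each list in place and permute the others arbitrarily. Form a new walk from the root's site by always following the first unused label in the current site's list. We claim that it uses every label.

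Let $s^*$ be the site of $u$, and count the start of a walk as an arrival. The original walk arrives $n_s$ times at each $s\ne s^*$, and $n_{s^*}+1$ times at $s^*$. So the new walk can stop only at $s^*$, and only after using all labels into and out of $s^*$.

Suppose some list still has an unused label. Among such sites, choose $s$ whose last visit in the original walk is latest. The last label in its list is unused. This label leads to a site $s'\ne s^*$, which the original walk visits after its last visit to $s$. The new walk arrives at $s'$ fewer than $n_{s'}$ times, so the list of $s'$ also has an unused label. This contradicts the choice of $s$ and proves the claim.

Different lists give different walks, and by regularity each walk is the address of a node in $X$. For $n_s>0$, the list of $s$ can be given $\binom{n_s-1}{\ell_s-1}$ or $\binom{n_s-1}{r_s-1}$ left-right patterns, depending on the side of its last label. In either case this is at least $\binom{n_s}{\ell_s}/n_s$. Hence
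$$|X|\ge\prod_s\frac{\binom{n_s}{\ell_s}}{n_s+1}.\tag{3}$$
In the product of (1), (2) and (3), all binomial coefficients cancel. What remains is $\prod_s(n_s+1)^{-2}\ge(d+1)^{-2m}$. ∎

Call an internal node $u$ **heavy** if $w(v)\ge b(v)$ holds for $v=u$ and for all ancestors $v$ of $u$. Let $H$ be the set of heavy nodes. Only entries of heavy nodes can be stolen. Therefore patient RWS makes at most $|H|$ steals, and every node outside $H$ lies within one run.

For a set $C$ of internal nodes, define its **serial load** $L(C)$ as follows. Choose a path and a depth, and add up the work of the internal nodes of that depth that the path meets and that are not in $C$. Then $L(C)$ is the maximum of this sum.

**Lemma 4.4.** *In an $(m,c)$-regular computation, suppose that all nodes of $C$ have depth less than $h$ and that*
$$\theta\ge2c(h+2)^{2m+2}L(C).$$
*Then for every heavy node, $C$ contains at least half of the nodes of its type.*

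*Proof.* Let $u$ be heavy, of depth $d\le h$, and let $X$ be its type. Each node of $X$ has work at least $b(u)/c$. The expected work that the random path of Lemma 4.3 meets in $X\setminus C$ is at most $L(C)$. Thus
$$L(C)\ge q\,|X\setminus C|\,\frac{b(u)}c\ge\frac{|X\setminus C|}{|X|}\cdot\frac{\theta}{c(h+2)^{2m+2}},$$
and so $|X\setminus C|\le|X|/2$. In particular $C$ meets $X$, which forces $d<h$. There is thus no heavy node of depth $h$. Since ancestors of heavy nodes are heavy, there is none deeper. ∎

*Proof of Theorem 4.2.* If $H$ is empty, then $\tau$ is a single run, and $f(\tau)\le f(\sigma)$ by subadditivity.

Otherwise, partition the sequential order into the forks and joins of heavy nodes and the non-heavy children of heavy nodes. Every part lies within one run of $\tau$. Each heavy node contributes at most four parts, all contained in it. Hence
$$f(\tau)\le4\sum_{u\in H}f(u).\tag{4}$$

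Let $C$ be the set of internal nodes that do not lie within one run of $\sigma$. An internal node outside $C$ takes at least its work in time. Nodes of equal depth on a path are executed one after another, so $L(C)\le T$.

A run of $\sigma$ intersects at most two nodes of $C$ at each depth, since a run that intersects three would contain the middle one. Also, $f(u)$ is at most the total cost of the runs that intersect $u$. Therefore
$$\sum_{u\in C}f(u)\le2h\,f(\sigma).\tag{5}$$

For part (a), Lemma 4.4 and uniformity give $\sum_Hf\le2c\sum_Cf$. Together with (4) and (5), this proves the claim.

For part (b), let $C_k$ consist of the internal nodes that have depth less than $k$ or whose ancestor $k$ levels up is in $C$. These nodes have depth less than $h+k$. Uniform parallelism gives $L(C_k)\le A\rho^kT$. Choose $k=O(\log(h+1))$ so that
$$2c(h+k+2)^{2m+2}A\rho^k\le1.$$
Lemma 4.4 then applies to $C_k$. By (4), monotonicity and (5),
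$$f(\tau)\le8c\sum_{u\in C_k}f(u)\le8c\,2^k\Big(f(\text{root})+\sum_{u\in C}f(u)\Big)\le8c\,2^k(2h+1)f(\sigma).\qquad∎$$

### 4.4 Edit Distance as an Example

For concrete algorithms we bound actual misses directly. We use the known sequential bounds [6, 8, 13, 14], with matrices in bit-interleaved layout. For each algorithm in Table 1, a call with work $w$ on $z$ words of arguments incurs $O(w/(B\mu)+z/B+1)$ misses. Here $\mu=\sqrt M$ for the algorithms built on matrix multiplication, and $\mu=M$ for the others.

Let $z(u)$ be the argument size of the call whose body contains $u$. In the partition used for (4), each non-heavy child consists of $O(1)$ calls executed without interruption. So every execution of patient RWS has
$$Q_P=O\Big(Q_1+\sum_{u\in H}\big(z(u)/B+1\big)\Big),\tag{6}$$
where $Q_1$ denotes the sequential bound for the whole input. The type of $u$ determines $z(u)$. By Lemma 4.4, we may replace $H$ in (6) by any set $C$ of sufficiently small depth and serial load.

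The two-way algorithm for edit distance fills an $n\times n$ table, with $n$ a power of two. Each cell reads its upper, left and upper-left neighbors. The algorithm solves the top-left quadrant, then the two off-diagonal quadrants in parallel, and then the bottom-right quadrant. It has $W=\Theta(n^2)$ and $D=\Theta(n^\kappa)$, and a call of side $x$ has $z=O(x)$.

Let $\varphi$ be the golden ratio, and put
$$\gamma=\frac{\ln\varphi}{\ln(2/\varphi)}\approx2.271.$$

**Theorem 4.5.** *(a) If $n\ge BP^4$, then patient RWS with $\theta=W/P$ runs this algorithm in time $O(n^2/P)$ with high probability. It incurs $O(n^2/(BM))+\tilde O(P^\gamma n/B)$ misses.*

*(b) Let $7\le p\le n^{1/4}$, and treat cell values as indivisible words. Every schedule of this algorithm with makespan at most $n^2/p$ incurs $\Omega(p^\gamma n/B)$ misses. This holds for any number of processors and any cache size, even if caches keep their contents between runs.*

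*Proof.* A call is reached by $j$ recursive steps, of which some number $k$ enter an off-diagonal quadrant. Call $j+k$ its *rank*. Ranks increase strictly under nesting, so calls of equal rank are disjoint.

There are $\binom jk2^j$ calls with parameters $(j,k)$, each of side $n/2^j$. Every path meets $\binom jk2^{j-k}$ of them. The sum $F_t=\sum_{j+k=t}\binom jk$ is a Fibonacci number, with $\varphi^{t-1}\le F_t\le\varphi^t$. This gives two facts.

- The calls of rank $t$ have total side length at most $nF_t$, with equality if $2^t\le n$.
- The calls of rank $t$ met by one path contain at most $n^2F_t/2^t\le n^2(\varphi/2)^t$ cells.

(a) Let $C$ consist of the internal nodes in the bodies of calls of rank less than $t$. Their depth is $O(t)$. Summing the second fact over all ranks from $t$ on gives $L(C)=O(n^2(\varphi/2)^t)$. So Lemma 4.4 applies for some $t$ with $(2/\varphi)^t=\tilde O(P)$. For this $t$, we have $\varphi^t=\tilde O(P^\gamma)$ and $2^t=\tilde O(P^{1+\gamma})=O(n/B)$.

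Every call of rank less than $t$ therefore has side $\Omega(B)$. By the first fact,
$$\sum_{u\in C}\big(z(u)/B+1\big)=O(n\varphi^t/B).$$
Now (6) gives the bound on misses. Since $D=O(n^2/P)$, Theorem 3.2 gives the time bound.

(b) Let $t\ge0$ be the largest integer with $(2/\varphi)^t\le p/(4\varphi)$. Then $\varphi^t=\Omega(p^\gamma)$ and $2^t\le p^{1+\gamma}\le n$.

Say that a call of rank $t$ is *owned* if one processor computes more than half of its cells. An owned call of side $x$ takes time at least $x^2/2$. A path that chooses uniformly at every fork meets this call with probability $2^{-k}=n/(2^tx)$. Taking expectations,
$$\frac{n^2}{p}\ge\frac{n}{2^{t+1}}\sum_{\text{owned}}x.$$
The owned calls thus have total side at most $2^{t+1}n/p\le n\varphi^{t-1}/2$. The remaining calls of rank $t$ have total side at least $n\varphi^{t-1}/2$.

Each remaining call of side $x$ contains at least $x/2$ pairs of adjacent cells computed by different processors. This is clear if every row contains such a pair. Otherwise one processor computes an entire row. At least $x/2$ columns contain a cell computed by another processor, and each of these columns contains such a pair.

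In each pair, one processor reads a value produced by another. A value is the source of at most two pairs, and a miss brings in at most $B$ values. Hence there are $\Omega(n\varphi^t/B)$ misses. ∎

This example shows why the budgets look at the call stack. A cutoff based on size alone must open $j$ levels with $(4/3)^j=\Omega(P)$. It exposes tasks of total side $\Omega(nP^{2.409})$, which is polynomially more than necessary. Part (b) also shows that the overhead $O(Pn/B)$, obtained in [8] with a different, processor-aware recursion, cannot be reached by any linear-speedup schedule of the two-way recursion.

### 4.5 Other Applications

The other algorithms of Table 1 consist of a recursive *skeleton*, in which each call invokes $O(1)$ $k$-dimensional grids [6, 14]. Matrix multiplication is the case $k=3$. A grid of side $x$ has work $\Theta(x^k)$ and $O(x^{k-1})$ words of arguments. It runs $2^k$ grids of half the side in parallel and combines their outputs by balanced parallel loops. We omit the GAP and protein folding algorithms of [14], which invoke many grids per call.

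At level $j$, the skeleton has $O(\alpha^j)$ calls, each with work $O(W/2^{ej})$. Their arguments have total size $O(Z)$, where $Z=n$ for LWS and $Z=n^2$ otherwise. The number of these calls on one path is at most the span of an instance of size $2^j$, which is $O((j+1)\beta^j)$. The recurrences and spans in [14] give the following parameters.

| Algorithm | $\alpha$ | $\beta$ | $e$ | $k$ |
|---|---|---|---|---|
| Kleene, Gaussian elimination | 2 | 2 | 3 | 3 |
| Triangular solver, Cholesky, LU | 4 | 2 | 3 | 3 |
| Parenthesis | 4 | 3 | 3 | 3 |
| LWS | 2 | 2 | 2 | 2 |
| RNA | 4 | 3 | 4 | 2 |

**Corollary 4.6.** *Let $\nu=\max\{1,\ \log\alpha/\log(2^e/\beta)\}$. On these algorithms, with $n$ a power of two and $\theta=W/P$, patient RWS makes $\tilde O(P^\nu)$ steals and has*
$$Q_P=O(Q_1)+\tilde O\big(P^{1/k}Z/B+P^\nu\big).$$

*Proof.* For $p\ge2$, put $p_j=p(\beta/2^e)^j$, and let $J$ be the last level with $p_J\ge1$. Let $C$ contain the bodies of all skeleton calls at levels $j\le J$. For each grid invoked by such a call, add the grid's internal nodes that hold more than a $1/p_j$ fraction of its work. All nodes of $C$ have depth $O(\log p)$. The estimates below are up to powers of $\log p$.

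Within one grid, a path meets only polylogarithmically many maximal nodes outside $C$. So the grids at level $j$ contribute $\beta^jW/(2^{ej}p_j)=W/p$ to the serial load. The skeleton calls at level $J+1$ contribute $W(\beta/2^e)^{J+1}\le W/p$. Hence Lemma 4.4 applies for some $p=\tilde O(P)$.

A grid at level $j$ contributes at most $p_j$ nodes of each depth to $C$. Therefore
$$|C|=\tilde O\Big(\sum_{j\le J}\alpha^jp_j\Big)=\tilde O(p+\alpha^J)=\tilde O(P^\nu).$$
Opening $i$ levels of a grid creates $2^{ki}$ subgrids and multiplies the total argument size by $2^i$. The combining loops add only a logarithmic factor. Thus
$$\sum_{u\in C}z(u)=\tilde O\Big(\sum_{j\le J}Zp_j^{1/k}\Big)=\tilde O(P^{1/k}Z).$$
The claim follows from $|H|\le2|C|$ and (6). ∎

For Parenthesis we get $\nu<1.42$, and in all other cases $\nu=1$.

### 4.6 Irregular Computations

A scheduler is *online* if it learns about a node only when that node becomes ready. It may be randomized and centralized, and it may know $W$, $D$ and the input distribution.

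**Theorem 4.7.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. For infinitely many $P$, there are $T$, $S$ and a distribution on computations with $O(1)$ sites and height $O(\log P)$ such that:*

1. *every computation has a $P$-processor schedule with makespan at most $T$ and at most $S$ runs;*
2. *every online scheduler has expected makespan $\Omega(P^\delta T)$ or an expected $\Omega(P^{1-\varepsilon}S)$ runs.*

*The hidden constants may depend on $\varepsilon$.*

The same holds for cold-start misses, by letting every instruction read one fixed block.

*Proof.* Put $\eta=\varepsilon/2$ and fix an integer $K\ge4^{1/\eta}$. Fix a power of two $N$ so large that $N^{1-\eta}/(4\mathrm e^4)\ge(2KN)^{1-\varepsilon}$. For a growing integer $i$, let $P=(2KN)^i$ and $R=N^i$.

**Construction.** An *atom* is a series of $R$ parallel loops, each with $2^i$ strands of length $i$. All loops and series are balanced binary trees. Let $I_0$ be an atom.

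The computation $I_j$ consists of $K$ nested *generations*. A generation is an $N$-way parallel loop. Each branch runs an independent copy of $I_{j-1}$, followed by a tail. One uniformly random branch is *special*, and its tail is the next generation. All other tails, and all tails of the last generation, are single instructions. The scheduler is told whether a branch is special when its copy of $I_{j-1}$ finishes.

We use $I_i$. It has $(KN)^i$ atoms and height $O(i)$. Its work and span do not depend on the random choices. Each atom lies in $i$ nested copies of $I_0,\dots,I_{i-1}$. Its *defect* is the number of these copies whose branch is not special. There are $K^i$ atoms of defect zero, and they all lie on one path.

**The offline schedule.** In each $I_j$, a path meets at most $K$ copies of $I_{j-1}$, of which at most one is not special. By induction,
$$\sum_{x\text{ on a path}}K^{\mathrm{defect}(x)}\le(2K)^i,\qquad\sum_{\text{all atoms }x}N^{-\mathrm{defect}(x)}\le(2K)^i.$$
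Execute each atom of defect at least $\eta i$ as one run, and execute everything else fully in parallel. This needs at most $2^i(KN)^i=P$ processors.

A path meets at most $(2K)^iK^{-\eta i}\le(K/2)^i$ sequential atoms, each taking time $O(2^iRi)$. It meets at most $K^i$ parallel atoms, each taking time $O(Ri)$, and $O(K^i)$ other instructions. So we can take $T=\Theta(K^iRi)$.

At most $(2KN^\eta)^i$ atoms run in parallel, each with $O(2^iR)$ runs. The rest of the computation contributes $O((KN)^i)$ runs. So we can take $S=\Theta((4KN^\eta)^iR)$.

**Online schedulers.** Call an atom *cut* if at least half of its loops do not lie within one run. Let $Y$ be the number of cut atoms, and let $Y_0$ be the number of cut atoms of defect zero. There are at least $YR/2$ runs. An uncut atom takes time at least $2^iRi/2$, so the makespan is at least $(K^i-Y_0)2^iRi/2$. We will show that
$$\mathbb E[Y_0]\le K^i/4+(\mathrm e^4/N)^i\,\mathbb E[Y].\tag{7}$$
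This inequality is linear, so we may fix the scheduler's coins. We order simultaneous instructions by processor number.

Consider the moment when the last instruction of an atom $x$ is executed, before anything further is revealed. Whether $x$ is cut is now determined. Let $\pi(x)$ be the conditional probability that $x$ has defect zero. The cut atoms with $\pi(x)\le(\mathrm e^4/N)^i$ contribute at most $(\mathrm e^4/N)^i\,\mathbb E[Y]$ to $\mathbb E[Y_0]$. It remains to bound the atoms of defect zero with larger $\pi(x)$.

Fix a generation number at each of the $i$ levels. Following special branches then selects one atom $x$ of defect zero. In its generation at level $j$, let $a_j$ be the number of unrevealed branches just before the special branch is revealed.

Each revelation only tests whether one generation's special index equals a given value. So, given the history, the undiscovered indices are independent and uniform over their unrevealed branches. When $x$ finishes, none of its $i$ branches has been revealed. Hence $\pi(x)\le\prod_j1/a_j$.

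Each $a_j$ is uniform on $\{1,\dots,N\}$. To see this, fix all random choices except this generation's special index. Two values of the index give the same execution until one of the two branches is revealed, so they give different values of $a_j$. Consequently
$$\mathbb E\Big[\sum_j\ln(N/a_j)\Big]=i\Big(\ln N-\frac{\ln N!}{N}\Big)\le i.$$
By Markov's inequality, $\pi(x)>(\mathrm e^4/N)^i$ with probability at most $1/4$. Summing over the $K^i$ choices of generation numbers proves (7).

If $\mathbb E[Y_0]<K^i/2$, the expected makespan is $\Omega(2^iT)=\Omega(P^\delta T)$, where $\delta=1/\log_2(2KN)$. Otherwise (7) gives $\mathbb E[Y]\ge(KN/\mathrm e^4)^i/4$. The expected number of runs is then
$$\Omega\big((N^{1-\eta}/(4\mathrm e^4))^i\,S\big)=\Omega(P^{1-\varepsilon}S).\qquad∎$$

The exponent $1-\varepsilon$ is nearly best possible. Suppose that a computation of height $h$ has a $P$-processor schedule with known makespan $T$ and $S$ runs, and give every node the budget $T/S$. That schedule splits at most $S$ nodes of each depth, and the unsplit nodes of one depth on a path have total work at most $T$. Theorem 3.2 therefore gives time $O(hT)$ with high probability. There are at most $hWS/T\le hPS$ heavy nodes, and hence $O(hPS)$ runs.

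### 4.7 Discussions

For regular divide-and-conquer, one set of calls is nearly necessary and sufficient for meeting a deadline, whatever the cache parameters are. A scheduler can recognize this set from the call stack alone. Theorem 4.7 shows that this fails once the data may decide which branch continues.

The results have several limits. The exponent of the logarithmic slack grows with the number of sites, and we have not optimized it. The parameter $\theta$ requires an estimate of the target running time, such as $W/P$. Patient RWS also makes more failed attempts than RWS, which our cache model does not charge.

Finally, Theorem 4.2 gives the competing schedule no credit for data left in a cache by an earlier run. Theorem 4.5 shows that such reuse saves at most a polylogarithmic factor in the overhead of edit distance. It remains open to characterize the regular algorithms for which the same is true.
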